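\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tikz}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\ps}{\textsc{pspace}}
\newcommand{\game}[1]{\textsc{\lowercase{#1}}}

\begin{document}

\title{On the Computational Complexity of Partizan Geography on Narrow Grids and Graphs of Small Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Undirected Partizan Geography, each of two players has a token on a given vertex of a graph. A turn consists of moving one's own token to an unoccupied neighbor and deleting the vertex it left, and whoever gets stuck first loses. Fox and Geissler proved that deciding the winner is \ps-complete on bipartite graphs. We prove that it is \ps-complete on induced subgraphs of the square grid with seven rows, even when they have maximum degree~$3$ and pathwidth at most~$3$. We also give a polynomial-time algorithm for all graphs of treewidth at most~$2$. So the bounds on degree, pathwidth, and treewidth are optimal unless $\textsc{p}=\ps$. The hardness result also holds for the variant with free deletion and for the variant in which edges are deleted.
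\end{abstract}

\section{Introduction}\label{s:intro}

\game{Geography} is a game in which two players alternately extend a path in a directed graph, and the first player who cannot extend it loses. Deciding the winner is \ps-complete~\cite{schaefer}, even on planar bipartite graphs of maximum degree $3$~\cite{ls}. Two natural restrictions make it tractable: it can be solved in polynomial time on undirected graphs~\cite{fsu} and in linear time on graphs of bounded treewidth~\cite{bod}.

This paper concerns the partizan form of the game, in which each player has a token. We consider three sets of rules on an undirected graph. In each, the starting vertices are part of the input, a turn begins by moving one's own token along an edge, and a player who cannot move loses. The first two abbreviations are those of Fox and Geissler~\cite{fg}.
\begin{description}
\item[Restricted Deletion (\game{UPR}):] The token moves to an unoccupied vertex, and the vertex it left is deleted. This is \game{Undirected Partizan Geography}, also known as \game{Tron} with given starting positions.
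\item[Free Deletion (\game{UPF}):] The token moves to an unoccupied vertex, and its owner then chooses one neighbor of that vertex and deletes it.
\item[Edge Deletion (\game{UPE}):] The edge just traversed is deleted. This is \game{Partizan Edge Geography}. Our result for it holds whether or not the tokens may share a vertex.
\end{description}
The directed versions of the first two games are \game{DPR} and \game{DPF}. In \game{DPF}, the deleted vertex is any predecessor of the vertex moved to.

The game \game{DPR} was shown to be \ps-complete by Bodlaender~\cite{bod} and by Fraenkel and Simonson~\cite{fs}. Bodlaender and Kloks~\cite{bk} gave polynomial-time algorithms for \game{Tron} on trees, and Miltzow~\cite{miltzow} proved it \ps-complete on undirected graphs, with or without given starting positions. For the arcade game on a grid, Viglietta~\cite{viglietta} proved \textsc{np}-hardness. Fox and Geissler~\cite{fg} proved that \game{UPR} is \ps-complete on bipartite graphs and that \game{UPF} is \ps-complete on general graphs. Their graphs for \game{UPR} contain large complete bipartite subgraphs, so they are nonplanar and have unbounded degree and treewidth. They left \game{UPF} on bipartite graphs open, and they proposed studying induced subgraphs of grids, since the board game \textit{Santorini} is played on a grid with diagonal adjacencies. (Another of their questions, about an impartial game with stacked vertices, was settled in~\cite{ty}.) Recently, Okada~\cite{okada} proved that \game{UPE} is \ps-complete on bipartite graphs of maximum degree $3$ and conjectured that planarity can be required together with the degree bound.

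We prove that \game{UPR}, \game{UPF}, and \game{UPE} are all \ps-complete on induced subgraphs of the seven-row grid with maximum degree $3$ and pathwidth at most $3$ (Theorem~\ref{thm:hard}). These graphs are planar and bipartite, and they have bounded bandwidth. This strengthens both of the above theorems of Fox and Geissler, settles \game{UPF} on bipartite graphs, and confirms Okada's conjecture for undirected graphs. It also shows that Bodlaender's algorithm for bounded treewidth has no analogue for two tokens unless $\textsc{p}=\ps$. We then prove that \game{UPR} and \game{DPR} are in \textsc{p} when the underlying graph has treewidth at most $2$ (Theorem~\ref{thm:easy}). For these two games, the complexity is therefore known for every bound on treewidth or pathwidth. Table~\ref{t:summary} compares the old and new results.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{|c|c|c|c|}\hline
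\textbf{Game} & \textbf{Underlying graphs} & \textbf{Complexity} & \textbf{Analysis}\\\hline\hline
\game{UPR} & Arbitrary & \ps-complete & \cite{miltzow}\\\hline
\game{UPR} & Bipartite & \ps-complete & \cite{fg}\\\hline
\game{UPF} & Arbitrary & \ps-complete & \cite{fg}\\\hline
\game{UPE} & Bipartite, degree $\leq3$ & \ps-complete & \cite{okada}\\\hline
\game{Tron} & Trees & In \textsc{p} & \cite{bk}\\\hline\hline
\game{UPR}, \game{UPF}, \game{UPE}, & Induced in the seven-row grid, & \ps-complete & Section~\ref{s:hard}\\
\game{DPR}, \game{DPF} & degree $\leq3$, pathwidth $\leq3$ & & \\\hline
\game{UPR}, \game{DPR} & Treewidth $\leq2$ & In \textsc{p} & Section~\ref{s:easy}\\\hline
\end{tabular}
\end{center}
\caption{Earlier results (top) and results of this paper (bottom)}
\label{t:summary}
\end{table}

Our reduction borrows several devices. Recording a truth value in the vertices that a token deletes goes back to~\cite{schaefer,ls}. Long paths serve as clocks in~\cite{miltzow,fg}, the proof for \game{UPF} in~\cite{fg} uses a race to a long path, and satisfied clauses are detected through the lengths of detours in~\cite{okada}. Those reductions join clauses to their variables by edges or paths, so the graph inherits the structure of the formula. We instead keep the players in separate parts of the graph. One player names a clause through the \emph{time} he takes to leave his part, and the other must match that time.

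Section~\ref{s:prelim} fixes notation. Sections~\ref{s:hard} and~\ref{s:easy} contain the reduction and the algorithm, and Section~\ref{s:concl} lists what remains open.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and Conventions}

As in~\cite{fg}, the players are Left (she) and Right (he), Left moves first, and a move of \game{UPF} is \emph{regular} if it deletes the vertex just left. We regard all moves of \game{UPR} and \game{UPE} as regular. Moves are counted separately for each player. Every move deletes a vertex or an edge, so a depth-first search of the game tree shows that all of our games are in \ps.

Paths do not repeat vertices, and the \emph{length} of a path is its number of edges. The \emph{seven-row grid} has vertex set $\mathbb{Z}\times\{0,\ldots,6\}$, with edges between points at distance $1$. The vertex $(x,y)$ lies in \emph{column} $x$ and \emph{row} $y$, and \emph{east} is the direction of increasing $x$.

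A \emph{tree decomposition} of a graph assigns a set of vertices, called a \emph{bag}, to each node of a tree. Every edge must lie within a bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{width} is the largest size of a bag minus one. The \emph{treewidth} of the graph is the least possible width, and the \emph{pathwidth} is the least possible width when the tree is a path.

\subsection{Quantified Boolean Formulas}

The problem \game{TQBF} asks for the truth value of
\[
Q=\exists x_1\forall x_2\cdots\exists x_{n-1}\forall x_n\; c_1\wedge\cdots\wedge c_m,
\]
where $n\geq 2$ is even and each clause $c_j$ is a disjunction of literals. It is \ps-complete~\cite{sm}. Suppose the variables are set in order, the odd-indexed ones by Left and the even-indexed ones by Right. If $Q$ is true, Left has a strategy that makes all clauses true. Otherwise, Right has a strategy that makes some clause false. We assume that $x_i\vee\bar{x}_i$ is one of the clauses for every $i$, since adding these clauses does not change the truth value.

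\subsection{A Simple Proposition}

Under free deletion or edge deletion, a token may revisit a vertex. The next proposition shows that this has little effect on the graphs we build, which lets us treat the three games together. A \emph{stall} at a vertex $u$ is a pair of moves from $u$ to a neighbor and back.

\begin{prop}\label{prop:walk}
Let $G$ be a graph of maximum degree at most $3$ in which no two vertices of degree $3$ are adjacent. Suppose that, during a play of \game{UPR}, \game{UPF}, or \game{UPE} on $G$, a token starts on a leaf $u_0$ and moves to $u_1,\ldots,u_k$ in turn. Then $u_0,\ldots,u_{k-1}$ is obtained from a path by inserting at most one stall at each vertex of degree $3$.
\end{prop}
\begin{proof}
All degrees refer to the original graph $G$. In \game{UPR}, no vertex is repeated. In \game{UPE}, the token cannot return to $u_0$. A token that enters another vertex for the second time has used three edges there, so it cannot move again.

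In \game{UPF}, each move onto a vertex deletes one of its neighbors. A token that has entered a vertex of degree $d$ a total of $d$ times is therefore stuck. Hence $u_1,\ldots,u_{k-1}$ includes no leaf, includes each vertex of degree $2$ at most once, and includes each vertex of degree $3$ at most twice. Suppose $u_i=u_j$ with $i<j\leq k-1$. Then $u_i$ has degree $3$, so $u_{i+1}$ has degree $2$. The move onto $u_{i+1}$ did not delete $u_i$, so it deleted the other neighbor of $u_{i+1}$. This forces $u_{i+2}=u_i$, and so $j=i+2$. Thus every repetition comes from a stall, and removing the stalls leaves a path.
\end{proof}

We call this path the \emph{route} of the token.

\section{Undirected Partizan Geography on Narrow Grids}\label{s:hard}

\begin{theorem}\label{thm:hard}
Each of the games \game{UPR}, \game{UPF}, and \game{UPE} is \ps-complete, even when restricted to connected induced subgraphs of the seven-row grid with maximum degree $3$ and pathwidth at most $3$.
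\end{theorem}

The proof has three steps. We first turn $Q$ into a game about matching two numbers. Next, we build for each player a graph in which that player's number is encoded by the length of a path. Finally, we join the two graphs by a tree that compares the lengths.

\subsection{The Discount Game}\label{ss:discount}

Fix an instance $Q$ of \game{TQBF}. We form a list of $q=m+n/2$ \emph{tests}. It consists of the $m$ clauses of $Q$ and, for each even $i$, a \emph{copy test} whose only literal is $x_i$. The $j$th test has \emph{weight} $2n(q+j)$. The weights are distinct multiples of $2n$, each is at most $4nq$, and any sum of two weights exceeds $4nq$.

The \emph{discount game} is played with $h=2n+q$ \emph{blocks}. Each block has an owner, a \emph{discount}, and a nonempty list of \emph{items}. Each item is associated with a test and has the weight of that test.
\begin{itemize}
\item For each literal $\ell$, Left owns a block $B(\ell)$ with one item for each test containing $\ell$. Its discount is $2$ if $\ell=x_i$ with $i$ even, and $1$ otherwise.
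\item For each test, Right owns a block with a single item for that test. Its discount is $1$ for a copy test and $0$ for a clause.
\item The blocks are ordered as follows. For $i=1,\ldots,n$, list Right's block for the copy test $x_i$ (if $i$ is even), then $B(x_i)$, and then $B(\bar{x}_i)$. Right's blocks for the clauses come last.
\end{itemize}
The game has three phases, all played with perfect information.
\begin{description}
\item[Phase I:] The blocks are considered in order, and the owner of each declares it \emph{open} or \emph{closed}.
\item[Phase II:] Right takes any set of items from his open blocks.
\item[Phase III:] Left takes any set of items from her open blocks.
\end{description}
A player's \emph{score} is the total discount of that player's closed blocks plus the total weight of the items that player takes. Write $\sigma_L$ and $\sigma_R$ for the scores. Left wins if $\sigma_L=\sigma_R+n$, and Right wins otherwise.

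\begin{lemma}\label{lem:discount}
Left has a winning strategy in the discount game if $Q$ is true, and Right has one if $Q$ is false.
\end{lemma}
\begin{proof}
Let $d_L$ and $d_R$ be the total discounts of the players' closed blocks. We have $0\leq d_L\leq 5n/2$ and $0\leq d_R\leq n/2$, so $|d_L-d_R-n|<2n$. Since all weights are multiples of $2n$, Left wins exactly when $d_L=d_R+n$ and the two players take the same total weight.

We read a truth assignment from Phase~I. For odd $i$, the variable $x_i$ is true if and only if $B(x_i)$ is open. For even $i$, it is true if and only if Right's block for the copy test $x_i$ is open. So the variables are set in order, each by the correct player, and $d_R$ is the number of false variables of even index.

Suppose $Q$ is true. Left follows her strategy for $Q$. For each $i$, she leaves the block of the true literal open and closes the block of the false literal. The closed block has discount $2$ if $i$ is even and $x_i$ is false, and discount $1$ otherwise. Hence $d_L=d_R+n$. Every clause contains a true literal, and so does every copy test whose block Right left open. Thus, for each item Right takes, Left can take an item for the same test from an open block. She does so and wins.

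Suppose $Q$ is false. Right follows his strategy for $Q$ and leaves all of his clause blocks open. Say that a test is \emph{available} to a player if it has an item in one of that player's open blocks. If some test is available to Right but not to Left, Right takes only the item for that test. Left cannot match its weight with zero items, with one item, or with several, so she loses.

It remains to consider the case where every test available to Right is available to Left. Because of the clause $x_i\vee\bar{x}_i$, at most one of $B(x_i)$ and $B(\bar{x}_i)$ is closed. Consider what these two blocks contribute to $d_L$.
\begin{itemize}
\item If $i$ is odd, they contribute at most $1$.
\item If $i$ is even and $x_i$ is true, the copy test forces $B(x_i)$ to be open, so they contribute at most $1$.
\item If $i$ is even and $x_i$ is false, they contribute at most $2$.
\end{itemize}
These bounds sum to $d_R+n$. In each case, the bound is attained only if the block of the false literal is closed. So if $d_L=d_R+n$, all of Left's open blocks belong to true literals. Every clause is available to her, so every clause would then be true, contrary to Right's strategy. Hence $d_L\neq d_R+n$, and Right wins whatever items are taken.
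\end{proof}

\subsection{The Territories}\label{ss:territory}

Let $I$ be the total number of items, and set
\[
J=4I+2h+3,\qquad E=4J,\qquad W=4(8Enq+2).
\]
The finished graph will have $J$ vertices of degree $3$. The number $E$ will bound all errors in timing, and one point of score will correspond to $4E$ moves.

Each player has a \emph{territory}, an induced subgraph of the seven-row grid that we describe in its own coordinates. It has the following parts.
\begin{itemize}
\item The \emph{road} begins at the \emph{start} $(0,5)$ and runs east along row $5$ to a column $X$, chosen below. It descends to $(X,1)$ and runs west along row $1$ to $(0,1)$. These three pieces are the \emph{upper road}, the \emph{turn}, and the \emph{lower road}.
\item The road is lengthened by \emph{bumps}, placed in columns $x\equiv2\pmod 4$. A bump on the upper road replaces $(x,5)$ by $(x-1,6)$, $(x,6)$, and $(x+1,6)$. A bump on the lower road replaces $(x,1)$ by the corresponding three vertices of row $0$. Each bump adds two vertical edges and leaves the number of horizontal edges unchanged.
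\item Each block of the player has a \emph{block gadget} (Figure~\ref{fig:block}). If the block has $r$ items, the gadget spans the columns from some multiple $z$ of $4$ to $z'=z+(2r+1)W$. For $0\leq k\leq 2r$, the columns from $z+kW$ to $z+(k+1)W$ form \emph{cell} $k$. Cell $2i-1$ belongs to the $i$th item.
\begin{itemize}
\item The \emph{island} is the path in row $3$ from $(z,3)$ to $(z',3)$.
\item Two \emph{upper rungs}, through $(z,4)$ and $(z',4)$, join the ends of the island to the upper road.
\item For $1\leq k\leq 2r$, a \emph{lower rung} through $(z+kW,2)$ joins the island to the lower road. Every rung, upper or lower, has length $2$.
\item If the block has discount $d$, the upper road has $2Ed+2$ bumps in cell $0$.
\item In the cell of an item of weight $w$, the lower road has $2Ew+2$ bumps.
\end{itemize}
There are no other bumps. A cell has room for $W/4=8Enq+2$ of them, which is enough.
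\end{itemize}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[scale=0.48]
\draw[very thin, gray!35] (-2,0) grid (22,6);
\begin{scope}[very thick]
\draw (-2,5)--(1,5)--(1,6)--(3,6)--(3,5)--(22,5);
\draw (0,5)--(0,3)--(20,3)--(20,5);
\draw (-2,1)--(5,1)--(5,0)--(7,0)--(7,1)--(13,1)--(13,0)--(15,0)--(15,1)--(22,1);
\foreach \x in {4,8,12,16} {\draw (\x,1)--(\x,3);}
\end{scope}
\foreach \x in {4,8,12,16} {\fill (\x,1) circle (0.2); \fill (\x,3) circle (0.2);}
\fill (0,5) circle (0.2); \fill (20,5) circle (0.2);
\foreach \y in {0,...,6} {\node[left] at (-2.2,\y) {\scriptsize $\y$};}
\node at (6,2) {\footnotesize item 1};
\node at (14,2) {\footnotesize item 2};
\node[right] at (22.2,5) {\footnotesize upper road};
\node[right] at (22.2,3) {\footnotesize island};
\node[right] at (22.2,1) {\footnotesize lower road};
\end{tikzpicture}
\end{center}
\caption{Gadget for a block with two items. Each run of bumps is drawn as a single bump, and dots mark the vertices of degree $3$.}
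\label{fig:block}
\end{figure}

We now place the gadgets. The total number $V$ of vertical edges in the two territories does not depend on the placement. Let $S$ be the least multiple of $4$ that is at least $V+2J+1$, at least $4En$, and at least the width $z'-z$ of every gadget. Set $Y=3(h+1)S$.
\begin{itemize}
\item For $1\leq k\leq h$, the gadget of the $k$th block of the discount game begins in column $3kS$ of its owner's territory. All gadgets therefore lie west of column $Y$.
\item Left's turn is in column $4Y$, and Right's turn is in column $3Y$.
\item Left's \emph{exit} is $(0,1)$. Right's road has an \emph{extension} of $e$ further edges along row $1$, ending at his \emph{exit} $(-e,1)$. We choose $e$ so that the lengths $N_L$ and $N_R$ of the two roads, from start to exit, satisfy
\begin{equation}\label{eq:roads}
N_R=N_L-4En+2E.
\end{equation}
\end{itemize}
Since $8Y\leq N_L\leq 8Y+S$, $6Y\leq N_R-e\leq 6Y+S$, and $0\leq 4En-2E\leq S$, we have
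\begin{equation}\label{eq:ext}
0<2Y-2S\leq e\leq 2Y+S.
\end{equation}

A \emph{crossing} is a path in a territory from its start to its exit. It is \emph{full} if it contains the turn and \emph{short} otherwise.

\begin{lemma}\label{lem:crossing}
Consider a territory whose road has length $N$.
\begin{enumerate}
\item[(a)] A short crossing has at most $2Y$ horizontal edges outside the extension.
\item[(b)] A full crossing consists of an \emph{outward pass} that never moves west, the turn, and a \emph{return pass} that never moves east. At each gadget, the outward pass either keeps to the upper road or traverses the whole island by way of the two upper rungs. In the latter case, the return pass keeps to the lower road.
\item[(c)] Given a full crossing, call a block \emph{closed} if the outward pass traverses its island, and call an item \emph{taken} if the return pass crosses its cell on the island. These choices are legal in the discount game. If their score is $\sigma$, the length of the crossing differs from $N-4E\sigma$ by at most $J$.
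\item[(d)] Every legal set of choices, of score $\sigma$, arises from a full crossing of length exactly $N-4E\sigma$. This crossing leaves the road only to traverse the islands of closed blocks and to cross the cells of taken items.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x\geq0$, at most three edges join columns $x$ and $x+1$. Both ends of a crossing are on the west side of these edges, so it uses either none of them or exactly two. East of the last gadget, the territory is a single path through the turn. A short crossing cannot enter this path, which gives (a). A full crossing must go from column $x$ to column $x+1$ before the turn and come back after it, for each $0\leq x<X$. This gives the first sentence of (b).

For the rest of (b), consider the gadgets from west to east. Assume that, just west of the current gadget, the outward pass is on the upper road and the return pass is on the lower road. This holds at the first gadget.

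Suppose the outward pass does not descend the western upper rung. It cannot descend the eastern one, since it would then have to move west. So it keeps to the upper road. The return pass is then confined to the lower road, the lower rungs, and the island.

Suppose instead that the outward pass descends the western upper rung. The return pass cannot use the upper road strictly between the two upper rungs, since it would run into the top of the western one. If the outward pass used a lower rung, it would occupy both the island and the lower road in that column, and the return pass could not get through. So the outward pass follows the island to its end and climbs the eastern upper rung, and the return pass keeps to the lower road. In both cases, our assumption holds again at the next gadget. This proves (b), and it shows that items are taken only from open blocks.

We now compare lengths with the road. Closing a block of discount $d$ avoids $2Ed+2$ bumps and uses two upper rungs, which saves exactly $4Ed$ edges. The return pass can switch between the road and an island only at the boundary of a cell. It saves $4Ew+4$ edges for each taken item of weight $w$, and it spends $2$ edges for each lower rung it uses. So the length is
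\[
N-4E\sigma+2\cdot(\text{number of lower rungs used})-4\cdot(\text{number of items taken}).
\]
There are at most $2I$ lower rungs and at most $I$ items, and $4I\leq J$. This proves (c). For (d), note that the cells of different items share no rung. The crossing described there uses exactly two lower rungs for each taken item, so the last two terms cancel.
\end{proof}

We call the crossings in part (d) \emph{proper}.

\subsection{Complexity of UPR, UPF, and UPE}\label{ss:main}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given an instance $Q$ of \game{TQBF}, build the two territories and set $D=20Y$. We assemble a graph $G$ as follows (see Figure~\ref{fig:whole}).
\begin{itemize}
\item The \emph{spine} is the path in row $1$ from $(0,1)$ to $(6D,1)$. On it are Left's \emph{gate} $a=(2D,1)$, the midpoint $v=(3D,1)$, and Right's \emph{gate} $b=(4D,1)$.
\item Left's territory is reflected in column $0$, so her exit is the west end of the spine. Right's territory is translated so that his exit is the east end. Within a territory, we continue to use its own coordinates.
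\item A pendant path, called a \emph{tail}, is attached at each of $a$, $v$, and $b$. Their lengths are $2D-2Y$, $D$, and $2D-4E$, respectively. Each tail rises to row $3$ and then runs along that row. The tail of $a$ runs west to column $2Y+2$. The tails of $v$ and $b$ run east to columns $4D-2$ and $6D-4E-2$.
\item Each token begins at the start of its owner's territory.
\end{itemize}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[thick, xscale=0.5, yscale=0.35]
\draw (0,5)--(-8,5)--(-8,1)--(21,1)--(21,5)--(14.5,5);
\draw (-0.7,5)--(-0.7,3)--(-2.2,3)--(-2.2,5);
\draw (-1.2,3)--(-1.2,1); \draw (-1.7,3)--(-1.7,1);
\draw (-4.3,5)--(-4.3,3)--(-5.8,3)--(-5.8,5);
\draw (-4.8,3)--(-4.8,1); \draw (-5.3,3)--(-5.3,1);
\draw (17,5)--(17,3)--(18.5,3)--(18.5,5);
\draw (17.5,3)--(17.5,1); \draw (18,3)--(18,1);
\draw (4,1)--(4,3)--(1,3);
\draw (6,1)--(6,3)--(7.6,3);
\draw (8,1)--(8,3)--(11.7,3);
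\foreach \x in {0,4,6,8,12} {\node[circle, fill, inner sep=1.4pt] at (\x,1) {};}
\node[draw, circle, fill=white, inner sep=1.5pt] at (0.2,5) {\footnotesize $L$};
\node[draw, circle, fill=white, inner sep=1.5pt] at (14.3,5) {\footnotesize $R$};
\node[below] at (0,0.8) {\footnotesize exit};
\node[below] at (12,0.8) {\footnotesize exit};
\node[below] at (4,0.8) {$a$};
\node[below] at (6,0.8) {$v$};
\node[below] at (8,0.8) {$b$};
\node at (-4,6.5) {\footnotesize Left's territory};
\node at (17.7,6.5) {\footnotesize Right's territory};
\end{tikzpicture}
\end{center}
\caption{The graph $G$, not to scale. Bumps and most gadgets are omitted.}
\label{fig:whole}
\end{figure}

All parameters are polynomial in $n$ and $m$, so $G$ can be built in polynomial time. It is connected. Two of its vertices are at distance $1$ in the grid only when they are consecutive on a road, an island, a rung, a tail, or the spine, so $G$ is an induced subgraph. Its vertices of degree $3$ are the $4I$ ends of lower rungs, the $2h$ tops of upper rungs, and $a$, $v$, and $b$. No two of these $J$ vertices are adjacent, all other vertices have degree at most $2$, and both starts are leaves. Hence Proposition~\ref{prop:walk} applies.

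To bound the pathwidth, sweep across $G$ from one turn to the other. Within a territory, keep one marker on each of the upper road, the lower road, and the current island, whenever these are present. Advancing a marker along an edge produces a bag consisting of the marked vertices and the new vertex. When the markers reach the column of a rung, add a bag consisting of the marked vertices and the middle vertex of the rung. A turn is treated as two rungs and a one-vertex island. The marker on the lower road continues along the spine, and it waits at each of $a$, $v$, and $b$ while a second marker runs along the tail. The result is a path decomposition whose bags have at most four vertices.

Let the \emph{favorite} be Left if $Q$ is true and Right if $Q$ is false, and call the other player the \emph{opponent}. We give the favorite a strategy that uses only regular moves and wins under each of the three sets of rules. The opponent may play arbitrarily.

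We begin with some bounds on time. A token stalls at most $J$ times, and $S\geq V+2J+1$. So Proposition~\ref{prop:walk} has the following consequence inside a token's own territory.
\begin{itemize}
\item[$(*)$] If the route has $\eta$ horizontal edges before a vertex $u$, then the token first reaches $u$ after at least $\eta$ and at most $\eta+S$ moves.
\end{itemize}
By \eqref{eq:ext}, each territory has at most $12Y$ horizontal edges. The same count therefore shows that a token makes at most $12Y+S<D$ moves before it either gets stuck or leaves its territory. If Left leaves her territory, let $\lambda$ be the number of moves she took to reach her exit. Define $\rho$ in the same way for Right.

The opponent needs at least $4D-1$ moves to reach a neighbor of the favorite's gate. So the favorite can follow any crossing, walk along the spine to that gate, and leave it, all within $3D$ moves and without interference. Once the favorite has passed through a vertex, the opponent cannot pass through it: the vertex is deleted in \game{UPR} and \game{UPF}, and it has at most one edge left in \game{UPE}.

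The favorite follows a proper crossing, with the choices dictated by a winning strategy from Lemma~\ref{lem:discount}. The choice of whether to close a block is made on reaching its gadget, and the items are chosen on returning to column $Y$. The opponent's choices are read from the opponent's moves as in Lemma~\ref{lem:crossing}(c). Stalls cause no confusion, since it suffices to observe whether the token visits the island at the middle of the relevant cell. If the opponent has not displayed the legal choices that should precede a choice of the favorite, the favorite follows the road from then on, which still gives a proper crossing.

If the opponent's route turns out to be a full crossing, this last provision is never used. Indeed, by $(*)$ and Lemma~\ref{lem:crossing}(b), the choices occur in the order of the discount game:
\begin{itemize}
\item The outward pass through the $k$th gadget is complete within $(3k+2)S$ moves. Neither player reaches a later gadget in fewer than $(3k+3)S$ moves.
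\item All choices of Phase~I are displayed within $Y$ moves. Right needs at least $5Y$ moves to return to column $Y$.
\item Right is back in column $0$ within $6Y+S$ moves. Left needs at least $7Y$ moves to return to column $Y$.
\end{itemize}
In that case, the two crossings describe a play of the discount game that the favorite wins.

After the crossing, the favorite walks to his or her gate. If the game ends before then, the favorite has won. Otherwise the opponent has made at least $2D-1$ moves, so both $\lambda$ and $\rho$ are defined and known to the favorite. We claim that
\begin{align}
E\leq\rho-\lambda\leq 3E\quad&\text{or}\quad\lambda-\rho\geq3Y &&\text{if $Q$ is true,}\label{eq:true}\\
E\leq\lambda-\rho\leq Y\quad&\text{or}\quad\rho-\lambda\geq5E &&\text{if $Q$ is false.}\label{eq:false}
\end{align}

By $(*)$ and \eqref{eq:ext}, a full crossing gives $8Y\leq\lambda\leq 8Y+S$ for Left and $\rho\geq 8Y-2S$ for Right. By Lemma~\ref{lem:crossing}(a), a short crossing gives $\lambda\leq 2Y+S$ for Left and $\rho\leq 4Y+2S$ for Right. Suppose the opponent's crossing is short. If $Q$ is true, then $\lambda-\rho\geq 4Y-2S\geq 3Y$. If $Q$ is false, then $\rho-\lambda\geq 6Y-3S\geq 5E$.

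Suppose the opponent's crossing is full. The favorite's crossing is proper and has no stalls, and the opponent's stalls add at most $2J$ moves. Lemma~\ref{lem:crossing} and \eqref{eq:roads} give
\[
\rho-\lambda=2E+4E(\sigma_L-\sigma_R-n)+\varepsilon,\qquad\text{where }|\varepsilon|\leq 3J<E.
\]
If $Q$ is true, then $\sigma_L-\sigma_R-n=0$, so $E\leq\rho-\lambda\leq3E$. If $Q$ is false, then $\sigma_L-\sigma_R-n$ is a nonzero integer, so $\rho-\lambda\geq5E$ or $\lambda-\rho\geq E$. Since both crossings are full, we also have $\lambda-\rho\leq 3S\leq Y$. This proves \eqref{eq:true} and \eqref{eq:false}.

It remains to show that the favorite wins in each of these four cases. Beyond the opponent's exit, the opponent's route is a path in the tree formed by the spine and the tails, and it does not pass through the favorite's gate. Such a path has length at most $4D$. If it does not pass through $v$ either, its length is at most $4D-2Y$ for Left and at most $4D-4E$ for Right. Stalls at $a$, $v$, and $b$ and one final move add at most $7$ moves. Note that $7<E\leq Y$.
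\begin{description}
\item[$Q$ is true and $E\leq\rho-\lambda\leq3E$:] Left takes the tail of $v$. She leaves $v$ on move $\lambda+3D+1$, when Right is still at distance at least $E-1$ from $v$. So she can make $\lambda+4D$ moves, and Right cannot pass through $v$. He makes at most $\rho+4D-4E+7\leq\lambda+4D-E+7$ moves.
\item[$Q$ is true and $\lambda-\rho\geq3Y$:] Left takes the tail of $a$. She can make $\lambda+4D-2Y\geq\rho+4D+Y$ moves, and Right makes at most $\rho+4D+7$.
\item[$Q$ is false and $E\leq\lambda-\rho\leq Y$:] Right takes the tail of $v$. He leaves $v$ on move $\rho+3D+1$, when Left is still at distance at least $E-1$ from $v$. So he can make $\rho+4D$ moves, and Left cannot pass through $v$. She makes at most $\lambda+4D-2Y+7\leq\rho+4D-Y+7$ moves.
\item[$Q$ is false and $\rho-\lambda\geq5E$:] Right takes the tail of $b$. He can make $\rho+4D-4E\geq\lambda+4D+E$ moves, and Left makes at most $\lambda+4D+7$.
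\end{description}
In every case, the favorite has strictly more moves than the opponent and wins. The tokens are never on equal or adjacent vertices, so no convention about such positions affects the argument.

Thus, in each of the three games, Left wins on $G$ if and only if $Q$ is true. The games are in \ps, so the theorem follows.
\end{proof}

The theorem carries over to the directed games and to the kind of board used in \textit{Santorini}.

\begin{cor}\label{cor:more}
The games \game{DPR} and \game{DPF} are \ps-complete on directed graphs, with opposite arcs allowed, whose underlying simple graphs are as in Theorem~\ref{thm:hard}. The games \game{UPR}, \game{UPF}, and \game{UPE} are \ps-complete on induced subgraphs of the grid $\mathbb{Z}^2$ with diagonal adjacencies.
\end{cor}
\begin{proof}
Replacing every edge by two opposite arcs does not change the legal moves under restricted or free deletion, as observed in~\cite{fg}. For the second statement, apply the map $(x,y)\mapsto(x+y,x-y)$. Since $\max(|s+t|,|s-t|)=|s|+|t|$, two images are adjacent in the grid with diagonals exactly when the original points are adjacent in the ordinary grid.
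\end{proof}

\section{Partizan Geography on Graphs of Treewidth Two}\label{s:easy}

Graphs of treewidth at most $2$ include outerplanar graphs, series-parallel graphs, graphs of pathwidth at most $2$, and graphs of maximum degree at most $2$. The next theorem therefore shows that, for \game{UPR}, neither the degree bound nor the width bound in Theorem~\ref{thm:hard} can be lowered unless $\textsc{p}=\ps$.

\begin{theorem}\label{thm:easy}
The games \game{UPR} and \game{DPR} are in \textsc{p} when the underlying undirected graph has treewidth at most $2$.
\end{theorem}

We show that only polynomially many positions arise once the parts of the graph cut off from both tokens are discarded. Fleischer and Woeginger~\cite{fw} use a count of this kind for a different game on outerplanar graphs. Ours rests on the following lemma. For a set $C$ of vertices, $\partial C$ denotes the set of vertices outside $C$ that have a neighbor in $C$. We identify a path with its vertex set where convenient.

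\begin{lemma}\label{lem:family}
Let $G$ be a graph with $n$ vertices and treewidth at most $2$. There is a family $\mathcal{Z}$ of $O(n^2)$ vertex sets with the following property. For every path $P$ in $G$, possibly empty, and every connected vertex set $C$ disjoint from $P$, some $Z\in\mathcal{Z}$ satisfies
\[
P\cap\partial C\subseteq Z\subseteq P.
\]
\end{lemma}
\begin{proof}
Fix a tree decomposition of width at most $2$, and contract tree edges until no two adjacent bags are equal. For each edge of $G$, choose a bag containing it and attach a new leaf whose bag consists of the two ends of that edge. The \emph{separator} of a tree edge is the intersection of the bags at its ends. Every separator has at most two vertices. We use the standard fact that a connected subgraph meeting two bags also meets the separator of every tree edge between them.

Put the empty set and all single vertices in $\mathcal{Z}$. This handles the case $|P\cap\partial C|\leq1$. Otherwise, let $p$ and $p'$ be the first and last vertices of $P$ in $\partial C$. We may replace $P$ by its subpath from $p$ to $p'$. Choose neighbors $c,c'\in C$ of $p,p'$, respectively; these may coincide. Let $T$ be the tree path from the leaf for $pc$ to the leaf for $p'c'$, and let
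\[
A_0=\{p,c\},\ A_1,\ \ldots,\ A_k=\{p',c'\}
\]
be the separators of its edges in order.

Both $P$ and $C$ are connected and meet both end bags of $T$. So each $A_i$ consists of one vertex $p_i$ of $P$ and one vertex of $C$. Let $Z=\{p_0,\ldots,p_k\}\subseteq P$. The sets $A_{i-1}$ and $A_i$ lie in a common bag of size at most $3$, so they share a vertex. Knowing which vertex of $A_{i-1}$ is on $P$ therefore determines which vertex of $A_i$ is on $P$. Since $p_0=p$, the set $Z$ depends only on the quadruple $(p,c,p',c')$. A graph of treewidth at most $2$ has at most $2n$ edges, so at most $16n^2$ sets $Z$ arise in this way. Put them all in $\mathcal{Z}$.

It remains to show that $P\cap\partial C\subseteq Z$. Suppose that $u\in P\cap\partial C$ is not in $Z$. Then $u$ is an interior vertex of $P$ and lies in no $A_i$. There are three paths from $u$ to $\{p,p',c\}$ that share only $u$: the two halves of $P$ and a path through $C$. We reach a contradiction by finding at most two vertices, different from $u$, that together meet all three paths.
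\begin{description}
\item[No bag of $T$ contains $u$:] Take a bag containing $u$, and consider the last edge on the tree path from that bag to $T$. Its separator is contained in a bag of $T$, so it does not contain $u$. This edge lies between the chosen bag and each end of $T$, so its separator meets all three paths.
\item[Some bag of $T$ contains $u$:] This is not an end bag, so it lies between the edges with separators $A_{i-1}$ and $A_i$ for some $i$. The set $A_{i-1}\cup A_i$ is contained in this bag and misses $u$, so it has at most two vertices. The paths to $p$ and $c$ meet $A_{i-1}$, and the path to $p'$ meets $A_i$.
\end{description}
Hence no such $u$ exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Let $G$ be the underlying undirected graph of the input position, let $n$ be its number of vertices, and let $\mathcal{Z}$ be as in Lemma~\ref{lem:family}. In any position reached during play, the deleted vertices form two paths $P_L$ and $P_R$ of $G$, possibly empty. The \emph{reduced position} records whose turn it is, the location of each token, and the component of $G-(P_L\cup P_R)$ containing each token. The two components may be equal. A token never leaves its component, so the legal moves, and the reduced positions they lead to, can be computed in polynomial time from the reduced position and the input.

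Let $C$ be the component containing a token. Then $\partial C\subseteq P_L\cup P_R$. Applying Lemma~\ref{lem:family} to each path gives $Z,Z'\in\mathcal{Z}$ with
\[
\partial C\subseteq Z\cup Z'\subseteq P_L\cup P_R.
\]
It follows that $C$ is the component of $G-(Z\cup Z')$ containing that token. So there are $O(n^5)$ possibilities for a token's location together with its component, and $O(n^{10})$ reduced positions can be reached from the input.

The algorithm generates these reduced positions by a search from the input, storing each one once. Every move shrinks the union of the two components, so the graph of reduced positions is acyclic. Backward induction on this graph finds the winner in polynomial time.
\end{proof}

If the players first choose their starting vertices, as in \game{Tron}, we can run this algorithm for every pair of starting vertices. So that game is also in \textsc{p} for treewidth at most $2$, which extends the polynomial-time solvability on trees from~\cite{bk}.

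\section{Summary and Open Problems}\label{s:concl}

The game \game{UPR} is in \textsc{p} if any one of maximum degree, pathwidth, and treewidth is at most $2$. It is \ps-complete when all three are at most $3$, even on induced subgraphs of the seven-row grid. The hardness also holds for \game{UPF} and \game{UPE}. Several questions remain.
\begin{itemize}
\item The grid with two rows has treewidth $2$, so \game{UPR} is in \textsc{p} on its subgraphs. We do not know the complexity on induced subgraphs of grids with three to six rows.
\item The proof of Theorem~\ref{thm:easy} uses the fact that the deleted vertices form two paths. It does not apply to \game{UPF} or \game{UPE}, whose complexities for treewidth $2$ we leave open.
\item Our reduction prescribes the starting vertices. Does \game{Tron} remain \ps-complete on planar graphs, or on graphs of bounded pathwidth, when the players choose them?
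\end{itemize}

\end{document}
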